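# Shortest-Path Feasibility Algorithms: A Single Induction for the Pass Bound

Claude

*Autonomous unpublished manuscript*

This is a short proof of the guarantee behind the O(n)-pass framework of Cherkassky, Georgiadis, Goldberg, Tarjan, and Werneck. Unless a negative cycle is reported first, a vertex with a shortest path of k arcs has exact potential after k passes. In the absence of negative cycles, n − 1 passes suffice, where n counts the added root. With subtree disassembly, including partial potential updates, n − 1 passes yield feasible potentials or a negative cycle on every input. We derive all three statements from one induction along paths, with no argument about tree depth and no separate proof that removed vertices return. For the basic method on graphs without negative cycles, this induction is the classical one. What we simplify is the proof of the complete guarantee.

Additional Key Words and Phrases: Label-correcting methods, negative cycles, subtree disassembly

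## 1. INTRODUCTION

A directed graph with real arc lengths has either a negative cycle or vertex potentials under which every reduced cost is nonnegative. The shortest-path feasibility problem (FP) asks for whichever of the two exists.

The Bellman-Ford-Moore algorithm [Bellman 1958; Ford 1956; Moore 1959] solves FP in $O(nm)$ time on a graph with $n$ vertices and $m$ arcs. Hair et al. [2026] recently gave a randomized $m^{1+o(1)}$-time algorithm for shortest paths with real lengths, by different methods. Our subject is the scanning algorithms used in practice. Cherkassky et al. [2009] place many of them in a common framework, that of $O(n)$-pass algorithms. Their main theoretical statement has two parts. Their Lemma 1 bounds the number of passes, and their Section 4 asserts that the resulting time bound survives subtree disassembly [Tarjan 1981], which detects negative cycles. Their implementations also update the potentials of the vertices that disassembly removes.

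The analyses known to us treat three issues separately.

- *Exactness* is proved by induction along a shortest path [Tarjan 1983].
- *Termination with negative cycles* takes a second argument, since shortest paths need not exist. One relates pass numbers to parent pointers or to depth in the tree. See Tarjan [1983], Goldfarb et al. [1991], Cherkassky and Goldberg [1999], and Mehlhorn and Näher [1999] for analyses along these lines.
- *Correctness of disassembly* takes a third argument, to show that a vertex removed before its scan is labeled again. See, for example, Lemma 3.3 of Shokry [2019].

Our contribution is to make the first argument do the work of all three. This rests on two observations.

First, the classical induction does not need its path to be shortest. It only needs the potentials along the path to stay at or above the lengths of the corresponding prefixes. The paths of the *final* parent tree have this property throughout the run, whether or not there are negative cycles.

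Second, the analysis can count the removal of a vertex as a tiny decrease in its potential. The same property then implies that no vertex of the path is removed once its potential equals the length of its prefix.

We do not shorten the classical induction itself, which takes only a few lines. The inequality on parent arcs in Lemma 2, and its summation around a cycle, are also classical for ordinary potentials [Tarjan 1983]. The tiny decrease is a standard perturbation device, suggested here by the $\delta-1$ update rule of Cherkassky et al. [2009]. We have not seen these ingredients combined in this way. The proof relies on no outside result.

Section 2 fixes notation. Sections 3 and 4 describe the algorithms and state the theorem, and Section 5 proves it. Section 6 closes with some remarks.

## 2. DEFINITIONS AND NOTATION

Let $G=(V,E)$ be a directed graph with lengths $\ell:E\to\mathbf R$. As usual for FP, $G$ includes an added root $s$, which has no incoming arcs and has an arc of length zero to every other vertex. Both $n=|V|$ and $m=|E|$ count these additions.

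A path may repeat vertices, and $\ell(P)$ denotes the length of path $P$. Thus, if there is a shortest path from $s$ to $v$, then $v$ is not reachable from any negative cycle.

Given potentials $d:V\to\mathbf R$, an arc $(u,v)$ is *negative* if $d(u)+\ell(u,v)<d(v)$. We call $d$ *feasible* if no arc is negative. We call $d(v)$ *exact* if it is the length of a shortest path from $s$ to $v$.

## 3. SCANNING ALGORITHMS

Every vertex has a potential and is *unreached*, *labeled*, or *scanned*. Every vertex other than $s$ also has an incoming *parent arc*. These arcs form the parent graph $G_p$.

At the start, all potentials are zero and all parent arcs leave $s$. The tails of negative arcs are labeled, $s$ is scanned, and each remaining vertex is either labeled or scanned.

The algorithm repeatedly chooses a labeled vertex $u$ and *scans* it: It marks $u$ as scanned and examines the arcs $(u,v)$ in turn. Whenever

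$$\delta=d(v)-d(u)-\ell(u,v)>0,$$

it performs a *labeling operation*, which subtracts $\delta$ from $d(v)$, makes $(u,v)$ the parent arc of $v$, and marks $v$ as labeled. The algorithm terminates when no labeled vertex remains. We call this the *basic* method. It never marks a vertex as unreached, but the variant in Section 4 does.

### 3.1 $O(n)$-pass Algorithms

An $O(n)$-pass algorithm groups its scans into consecutive passes that obey two rules.

(a) No vertex is scanned twice in one pass.

(b) A vertex that is labeled when a pass starts is scanned, or marked as unreached, before that pass ends.

The order of the scans is otherwise arbitrary. For the basic method, these are the rules of Cherkassky et al. [2009].

The initial state counts as the end of pass 0. If the algorithm runs out of labeled vertices, we extend the run by empty passes. These obey both rules and change nothing.

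## 4. NEGATIVE CYCLE DETECTION

*Subtree disassembly* stores the tree $T$, rooted at $s$, formed by the labeled and scanned vertices and their parent arcs. It precedes each labeling operation on an arc $(u,v)$ with two steps.

1. If $u$ lies in the subtree of $v$ in $T$, stop and report the cycle formed by $(u,v)$ and the tree path from $v$ to $u$. The current pass is left incomplete.
2. Otherwise, let $R$ be the set of proper descendants of $v$ in $T$ (empty if $v\notin T$). Mark the vertices of $R$ as unreached, and subtract a common amount $\varepsilon$ from their potentials, where $0\le\varepsilon<\delta$.

Together with the labeling operation, step 2 cuts off a subtree that avoids $u$ and attaches $v$ as a leaf below $u$. Hence $T$ remains a tree containing $u$. For the analysis, unreached vertices keep their parent arcs in $G_p$.

The amount $\varepsilon$ may vary between operations. Taking $\varepsilon=0$ gives the method of Tarjan [1981]. For integral lengths, taking $\varepsilon=\delta-1$ gives the updates of Cherkassky et al. [2009]. In the basic method, we set $R=\emptyset$ and $\varepsilon=0$.

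**THEOREM 1.** *Consider an $O(n)$-pass algorithm initialized as in Section 3, using either the basic method or subtree disassembly with $0\le\varepsilon<\delta$.*

(i) *If some shortest path from $s$ to $v$ has $k$ arcs, then $d(v)$ is exact and $v$ is scanned at the end of every completed pass $i\ge k$.*

(ii) *If $G$ has no negative cycle, the algorithm terminates within $n-1$ passes with feasible potentials.*

(iii) *With subtree disassembly, the algorithm terminates within $n-1$ passes on every input, with either a negative cycle or feasible potentials. It takes $O(nm)$ time, apart from the time spent choosing the vertices to scan and the amounts $\varepsilon$.*

For the basic method, parts (i) and (ii) give Lemma 1 of Cherkassky et al. [2009]. Part (iii) is the guarantee used by their queue-based, stack-based, randomized, and robust Dijkstra algorithms.

## 5. ANALYSIS

Potentials never increase, and a vertex ceases to be scanned when its potential changes. Therefore, between scans,

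$$d(y)\le d(x)+\ell(x,y)\qquad\text{for every arc $(x,y)$ with $x$ scanned.}\tag{1}$$

### 5.1 Adjusted Potentials

Fix any finite initial part of the run. Choose $\eta>0$ so that $2\eta\le\delta-\varepsilon$ for every labeling operation in it, counting an operation stopped by step 1 as having $\varepsilon=0$. Define

$$h(v)=\begin{cases}d(v)-\eta&\text{if $v$ is unreached,}\\ d(v)&\text{otherwise.}\end{cases}$$

The algorithm never computes $h$. Since no arc enters $s$, the root stays scanned, with $h(s)=d(s)=0$.

**LEMMA 2.** *The values of $h$ never increase, and*

$$h(x)+\ell(x,y)\le h(y)\qquad\text{for every parent arc }(x,y).\tag{2}$$

*Any cycle that appears in $G_p$ or is reported is negative.*

PROOF. Initially (2) holds with equality. A labeling operation on $(u,v)$, with its disassembly, lowers $h$ by exactly $\varepsilon+\eta$ on $R$, lowers $h(v)$ by at least $\delta-\eta\ge\varepsilon+\eta$, and changes no other value. Each vertex of $R$ has its parent in $R\cup\{v\}$. Thus, on every parent arc that does not enter $v$, the tail drops at least as much as the head, and (2) is preserved. The new parent arc also satisfies (2), since afterward $h(u)+\ell(u,v)\le d(v)=h(v)$.

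Just before the operation, $h(u)+\ell(u,v)\le d(v)-\delta<h(v)$. If $(u,v)$ closes a cycle with parent arcs, adding (2) over those arcs shows that the cycle is negative. □

### 5.2 Short Paths

Call a path from $s$ *short* at a given moment if $\ell(Q)\le h(x)$ for each of its prefixes $Q$, including the whole path, where $x$ is the last vertex of $Q$. Because $h$ never increases, a short path was also short at every earlier moment.

Every path from $s$ in $G_p$ is short, by summing (2).

Every shortest path from $s$ is short as well. Indeed, a prefix $Q$ ending at $x$ is a shortest path to $x$, so no negative cycle reaches $x$. By Lemma 2, following parent arcs backward from $x$ cannot lead to a cycle, so it leads to $s$. The path $Q'$ traced in this way satisfies $\ell(Q)\le\ell(Q')\le h(x)$.

**LEMMA 3.** *Let $P$ be a path from $s$ to $v$ with $k$ arcs. If $P$ is short at the end of a pass $i\ge k$, then at that moment $v$ is scanned and $d(v)=\ell(P)$.*

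PROOF. We use induction on $k$. For $k=0$ we have $v=s$, and the claim holds. For $k>0$, the path $P$ without its last arc was short at the end of pass $k-1$. By the induction hypothesis and (1), we had $d(v)\le\ell(P)$ at that time. From then until the end of pass $i$,

$$\ell(P)\le h(v)\le d(v)\le\ell(P).$$

Throughout this interval, therefore, $v$ is not unreached and its potential does not change. By rule (b), it is scanned by the end of pass $k$, and it stays scanned. □

### 5.3 Proof of Theorem 1

For (i), apply Lemma 3 to the shortest path.

For (ii) and (iii), note that $G_p$ stays acyclic. In (ii) this follows from Lemma 2. In (iii), the parent arcs leading back from the vertex being scanned all lie in $T$, so step 1 stops any operation that would close a cycle.

If a cycle is reported in the first $n-1$ passes, it is negative by Lemma 2. In particular, this does not happen in (ii). Otherwise, consider the end of pass $n-1$, which may be an empty pass. Every vertex is reached from $s$ by a path in $G_p$, and this path is short and has at most $n-1$ arcs. By Lemma 3, every vertex is scanned. Hence the algorithm has terminated, and $d$ is feasible by (1).

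The time bound follows from the usual charging argument [Tarjan 1981]. By rule (a), there are $O(nm)$ arc examinations and labeling operations. With doubly linked lists of children, disassembly takes $O(1+|R|)$ time per operation. Each removal from $T$ is charged to the preceding insertion of the same vertex, which occurred at the start or in a labeling operation. The one traversal that finds a cycle takes $O(n)$ time. □

## 6. CONCLUDING REMARKS

Rule (b) is used only once, in Lemma 3. Applied to shortest paths, that lemma gives exactness. Applied to the final parent paths, it gives the pass bound and shows that no vertex is left unreached. This holds even if the algorithm terminates early, since empty passes do not alter the state.

The condition $\varepsilon<\delta$, which leaves room for $\eta$, cannot be dropped. Take a path $w\to x\to y\to z$ with arcs of length $-1$, add the root, and start with all four vertices labeled. Scan $x$, $w$, and $z$ in the first pass. With $\varepsilon=\delta$, the scan of $w$ marks $y$ as unreached and sets $d(y)=-2$. The second pass scans $x$ without labeling $y$, and the algorithm terminates while $(y,z)$ is still negative. Full updates thus need extra bookkeeping, as Cherkassky et al. [2009] observe. Theorem 1 shows that any smaller update, such as $\varepsilon=\delta/2$, needs none, even for real lengths.

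## REFERENCES

BELLMAN, R. E. 1958. On a routing problem. *Quart. Appl. Math. 16*, 87–90.

CHERKASSKY, B. V., GEORGIADIS, L., GOLDBERG, A. V., TARJAN, R. E., AND WERNECK, R. F. 2009. Shortest-path feasibility algorithms: An experimental evaluation. *ACM J. Exp. Algor. 14*, Article 2.7.

CHERKASSKY, B. V. AND GOLDBERG, A. V. 1999. Negative-cycle detection algorithms. *Math. Prog. 85*, 277–311.

FORD, JR., L. R. 1956. Network flow theory. Tech. rep., The Rand Corporation.

GOLDFARB, D., HAO, J., AND KAI, S.-R. 1991. Shortest path algorithms using dynamic breadth-first search. *Networks 21*, 29–50.

HAIR, I. M., LI, G. Z., LI, J., AND ZHANG, J. 2026. Bellman-Ford in almost-linear time. arXiv:2607.19346.

MEHLHORN, K. AND NÄHER, S. 1999. *LEDA: A Platform for Combinatorial and Geometric Computing*. Cambridge University Press.

MOORE, E. F. 1959. The shortest path through a maze. In *Proceedings of the International Symposium on the Theory of Switching*. Harvard University Press, 285–292.

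SHOKRY, A. 2019. Shortest path algorithms between theory and practice. M.Sc. thesis, Alexandria University. arXiv:1905.07448.

TARJAN, R. E. 1981. Shortest paths. Tech. rep., AT&T Bell Laboratories, Murray Hill, NJ.

TARJAN, R. E. 1983. *Data Structures and Network Algorithms*. SIAM, Philadelphia.
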